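# Universality of the Green's functions of the Calogero-Sutherland gas in the bulk of a trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles with inverse-square interaction, at any coupling $\lambda>0$, in a confining one-body potential $V(x/N)$. The potential is continuous apart from possible hard walls at its ends, and may have any number of wells. Fix an interior point at which the Thomas-Fermi density is positive and near which $V$ is Lipschitz. We prove that the ground-state correlation functions of bounded local operators near this point, at fixed real times, converge as $N\to\infty$ to those of the homogeneous model at the local density. The operators may change the particle number and may carry any exchange statistics. The result also covers the advanced and retarded single-particle Green's functions and the particle-hole Green's function, all smeared in space.

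## I. Introduction

The Calogero-Sutherland model [1] is one of very few interacting systems for which dynamical correlation functions have been written in closed form. Simons, Lee and Altshuler [2] found the density correlations at the couplings $\lambda=1/2$ and $2$. Haldane and Zirnbauer [3,4] found single-particle Green's functions at these couplings. Ha [5] and Serban, Lesage and Pasquier [6] extended the formulas to rational $\lambda$.

These calculations are done on a ring or in a harmonic well. Zirnbauer and Haldane pass from one to the other by a physical argument (Sect. V of [4]): particles stay close to their mean positions, so the local dynamical correlations should be the same in a box or in any confining well. This says much more than their calculation needs. A general well destroys integrability, and its ground state is not known. The claim is that the exact Green's functions nevertheless describe all of these systems.

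For free fermions ($\lambda=1$), independence of the trap was studied in [7], and Deleporte and Lambert [8] proved it for the equal-time statistics. For interacting particles the mean density has been obtained from collective field theory [9]. There are also special traps in which the squared ground state is exactly a $\beta$-ensemble with $\beta=2\lambda$ [10]. The bulk limit of $\beta$-ensembles is the $\mathrm{Sine}_\beta$ process [11,12], which has recently been characterized by its Gibbs property [13–15] and, for rational $\beta$, by its loop equations [16]. The corresponding imaginary-time dynamics is infinite Dyson Brownian motion, for which finite approximations are known to converge when $\beta\ge1$ [17]. These results start from an explicit weight or an explicit drift, and they do not concern operators that change the particle number.

In this paper we prove the claim of [4] for slowly varying one-body traps, at every $\lambda>0$, and at every bulk point near which the trap is Lipschitz. We prove it also for the single-particle Green's functions themselves.

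There are three steps. First, we differentiate the Schrödinger equation and use the resulting balance of pressure to carry the density from the macroscopic scale down to the particle spacing. Second, a coupling of diffusions gives the dynamics at fixed particle number. Third, we cut the line at gaps between particles. Over short times the two parts evolve almost independently, so the number of particles in the inner part can be changed at will. The last step treats the charged sectors directly, without the separation of points used in [4].

Sects. II and III define the model and the operators, and Sect. IV states the result. The three steps occupy Sects. V, VI and VII. Three appendices contain supporting estimates.

## II. The Calogero-Sutherland Gas in a Trap

We use units with $\hbar=2m=1$ and write $x_{jk}=x_j-x_k$. A *trap* is a function $V$ that is finite and continuous on a closed interval $I$, equals $+\infty$ outside $I$, and tends to $+\infty$ at infinity. The interval may be unbounded. For $n$ particles the Hamiltonian is

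$$H=-\sum_k\partial_k^2+\sum_{j<k}\frac{2\lambda(\lambda-1)}{x_{jk}^2}+\sum_kV(x_k/N). \tag{1}$$

Wavefunctions are symmetric and vanish as $|x_{jk}|^\lambda$ at collisions. Precisely, we write them as $|\Delta|^\lambda f$ with $\Delta=\prod_{j<k}x_{jk}$, and define $H$ by the form

$$\int\Big(|\nabla f|^2+\sum_kV(x_k/N)|f|^2\Big)|\Delta|^{2\lambda}dx .$$

The kinetic part is closed from the symmetric functions in $C_c^\infty$, and the potential is added as a form. Let $E_n$ be the lowest $n$-particle energy. Let $\Psi\ge0$ be the normalized ground state for $n=N$.

The Thomas-Fermi density is

$$\rho(u)=\frac1{\pi\lambda}\big(\mu-V(u)\big)_+^{1/2},\qquad \int\rho=1 .$$

We place the point of observation at the origin and measure energies so that $V(0)=0$. Our only assumption is the following.

**(A)** *The origin is interior to $I$, $V$ is Lipschitz near the origin, and $\rho_0:=\rho(0)>0$.*

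The *ring* is the system of circumference $L=N/\rho_0$ with $V=0$, in which $x_{jk}$ is replaced by $(L/\pi)\sin(\pi x_{jk}/L)$.

## III. Local and Anyonic Operators

For a bounded interval $J$, the symmetric Fock space factorizes as $\mathfrak F(J)\otimes\mathfrak F(J^c)$. Let $N_J$ count the particles in $J$. A *local operator of charge $k$* is a bounded operator on some $\mathfrak F(J)$, independent of $N$, that raises $N_J$ by $k\in\mathbb Z$.

Exchange statistics enter through the string $S_\theta=\exp(i\theta\,\#\{k:x_k<0\})$. With $c^\dagger$ the Bose field and $g\in L^2(J)$, $0\in J$, the anyonic creation operator is

$$\psi^\dagger(g)=\int g(x)\,e^{i\theta\,\#\{k:\,x_k<x\}}\,c^\dagger(x)\,dx=S_\theta A .$$

Here $A$ acts on $\mathfrak F(J)$ and $A(N_J+1)^{-1/2}$ is bounded. The values $\theta=0$ and $\pi$ give bosons and fermions, and the statistical angle adopted in [4] is $\pi\lambda$.

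Conjugation by $S_\theta$ preserves local operators. All strings in a neutral correlation function can therefore be absorbed into the Hamiltonians $H^\theta=S_\theta^{-1}HS_\theta$. Equivalently, $H^\theta$ is $H$ with continuity at the origin replaced by the matching condition

$$f|_{x_k=0+}=e^{i\theta}f|_{x_k=0-}.$$

This condition also defines $H^\theta$ on the ring, where it is the usual twisted boundary condition. In both geometries $|e^{-tH^\theta}\xi|\le e^{-tH}|\xi|$ pointwise.

## IV. Statement of Result

**Theorem.** *Let $\lambda>0$, and let $V$ be a trap satisfying (A). Let $A_0,\dots,A_p$ be local operators of total charge zero, and let $t_j,\theta_j$ be real. Then*

$$\big\langle\Psi,\;A_0\,e^{-it_1(H^{\theta_1}-E_N)}A_1\cdots e^{-it_p(H^{\theta_p}-E_N)}A_p\,\Psi\big\rangle \tag{2}$$

*converges as $N\to\infty$. The same quantity converges for the ring of density $\rho_0$, and the two limits are equal.*

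*For $p\ge1$, this remains true if $A_0$ and $A_p$ are replaced by $(N_J+1)A_0$ and $A_p(N_J+1)$.*

*The positions of the particles converge in law to the $\mathrm{Sine}_{2\lambda}$ process of intensity $\rho_0$.*

In particular, take any statistics and any compactly supported $L^2$ test functions. The advanced, retarded and particle-hole Green's functions

$$\langle\Psi,\psi(g)e^{-it(H-E_N)}\psi^\dagger(g')\Psi\rangle,\qquad
\langle\Psi,\psi^\dagger(g)e^{-it(H-E_N)}\psi(g')\Psi\rangle,$$

$$\langle\Psi,\psi^\dagger(g_1)\psi(g_2)e^{-it(H-E_N)}\psi^\dagger(g_3)\psi(g_4)\Psi\rangle$$

then have thermodynamic limits that depend on the trap only through $\rho_0$. So does the dynamical density correlation, smeared with bounded test functions of compact support.

For $\lambda=1/2,1,2$, Eq. (1) is the radial part of a matrix Schrödinger operator with a single-trace potential. The theorem thus applies to the matrix models of [4] with such wells.

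## V. The Ground State near a Point of the Bulk

By Appendix A we may replace $V$ by a smooth finite approximant $V^{(N)}$. Then $f=\Psi/|\Delta|^\lambda$ is smooth and positive on $\mathbb R^N$. The potential $U(x)=V^{(N)}(x/N)$ satisfies $U(0)\to0$, and $|U'|\le C/N$ for $|x|\le cN$. Everything in this section also holds, with the same proof, for the ground state of $N+j$ particles with $j$ fixed.

We write $\mathbb E$ for the expectation with respect to $\Psi^2$, and $g[x,x']$, $g[x,x,x']$ for divided differences. Fix a smooth even function $\chi$, equal to $1$ on $[-1,1]$, supported in $[-2,2]$ and nonincreasing on $[0,\infty)$. Put $\chi_R(x)=\chi(x/R)$.

### A. The drift

Define

$$b_k=\partial_k\log f,\qquad a_k=\partial_k\log\Psi=b_k+\lambda\sum_{j\ne k}\frac1{x_{kj}} .$$

Integration by parts gives

$$\mathbb E[\partial_kG+2a_kG]=0. \tag{3}$$

Summing (3) with $G=Fg(x_k)$, and writing $D_g=\sum_kg(x_k)\partial_k$, we get

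$$\mathbb E\Big[D_gF+F\Big(\sum_kg'(x_k)+\lambda\sum_{j\ne k}g[x_j,x_k]+2\sum_kg(x_k)b_k\Big)\Big]=0. \tag{4}$$

The Schrödinger equation reads

$$\sum_k(\partial_kb_k+b_k^2)+2\lambda\sum_{j<k}\frac{b_j-b_k}{x_{jk}}=\sum_kU(x_k)-E_N .$$

Its derivative is a linear equation of the kind used by Helffer and Sjöstrand [18]:

$$\sum_j(\partial_j^2+2a_j\partial_j)b_k-2\lambda\sum_{j\ne k}\frac{b_k-b_j}{x_{jk}^2}=U'(x_k).$$

Against test functions $\xi_k$ this becomes

$$\mathbb E\sum_k\nabla\xi_k\cdot\nabla b_k+\lambda\,\mathbb E\sum_{j\ne k}\frac{(\xi_j-\xi_k)(b_j-b_k)}{x_{jk}^2}=-\mathbb E\sum_k\xi_kU'(x_k). \tag{5}$$

These identities are always applied first with a radial cutoff in $\mathbb R^N$. The integrability supplied by Lemmas 1 and 2 allows its removal.

Let $m_\rho(z)=\int\rho(u)\,du/(z-u)$ and $b(u)=-\lambda\,\mathrm{Re}\,m_\rho(u+i0)$. The only global information we need is the following lemma, proved in Appendix B.

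**Lemma 1.** *The empirical measure of the $x_k/N$ tends to $\rho$ in probability. For $g\in C_c^\infty$,*

$$N^{-1}\,\mathbb E\sum_k\big(b_k-g(x_k/N)\big)^2\to\int(b-g)^2\rho .$$

In particular $\mathbb E\sum b_k^2\le CN$. By (A), $\rho$ is Lipschitz near $0$, so $m_\rho$ is continuous up to the axis there. Put $m_0=m_\rho(i0)$ and $\bar b=b(0)$. Note that $\mathrm{Im}\,m_0=-\pi\rho_0$.

### B. The drift is locally constant

Define

$$\mathcal E_\delta=\mathbb E\Big[\sum_k|\nabla b_k|^2+\sum_{j\ne k}\frac{(b_j-b_k)^2}{x_{jk}^2}\Big],$$

where the indices $j,k$ run over the particles in $[-3\delta N,3\delta N]$.

**Lemma 2.** $\lim_{\delta\to0}\limsup_{N\to\infty}\mathcal E_\delta=0$.

*Proof.* Put $\beta_k=b_k-\bar b$ and $g=\chi_{3\delta N}$, and take $\xi_k=g(x_k)^2\beta_k$ in (5). Completing squares, and using Fatou's lemma for the radial cutoff, we find

$$\mathbb E\sum_k|\nabla(g(x_k)\beta_k)|^2+\lambda\,\mathbb E\sum_{j\ne k}\frac{(g(x_j)\beta_j-g(x_k)\beta_k)^2}{x_{jk}^2}$$
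$$\le\mathbb E\sum_kg'(x_k)^2\beta_k^2+\lambda\,\mathbb E\sum_{j\ne k}\beta_j\beta_k\,g[x_j,x_k]^2-\mathbb E\sum_kg(x_k)^2\beta_kU'(x_k).$$

The left side is at least $\min(1,\lambda)\mathcal E_\delta$. On the right, the first term is $O_\delta(1/N)$, and the third has upper limit $O(\delta^{1/2})$. By Lemma 1 the second tends to

$$\lambda\iint(b(u)-\bar b)(b(u')-\bar b)\,\chi_{3\delta}[u,u']^2\rho(u)\rho(u')\,du\,du' .$$

The kernel is at most $C/(\delta^2+(u-u')^2)$, and it vanishes unless one variable lies in $[-6\delta,6\delta]$. The integral is therefore $O(\sup_{|u|\le6\delta}|b(u)-\bar b|)$, which tends to zero. ∎

From now on $\delta$ is so small, and $N$ so large, that $\mathcal E_\delta\le1$.

### C. Passage through the scales

Lemma 2 determines neither the local value of the drift nor the local density. To find them, put, for $y=\mathrm{Im}\,z\ge1$,

$$r_k=\frac1{z-x_k},\qquad m(z)=\sum_kr_k=h-iv,\qquad w_k=b_k+\lambda h .$$

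With the weights $p_k=p(x_k)$, where $p(x)=\chi_{\delta N}(x)\,y/|z-x|^2$, define

$$M_l=\sum_kp_kw_k^l,\qquad \Omega=M_0M_2-M_1^2=\tfrac12\sum_{j,k}p_jp_k(b_j-b_k)^2 .$$

Since $|x_{jk}r_jr_k|\le|r_j|+|r_k|$, we have

$$\frac\Omega y\le\sum_{j\ne k}\frac{(b_j-b_k)^2}{x_{jk}^2}\;y\big(|r_j|^2+|r_k|^2\big), \tag{6}$$

with the sum restricted as in $\mathcal E_\delta$. In particular $\mathbb E\,\Omega\le2\mathcal E_\delta$.

**Lemma 3.** *Let $F$ be a smooth function of compact support in the open lower half-plane, evaluated at $m(z)$. If $|z|/N$ is small enough, depending on $F$ and $\delta$, then*

$$\mathbb E\,|F|^2M_2\le C(\mathbb E\,\Omega+y^{-1})+C_\delta\,y/N, \tag{7}$$

$$|\mathbb E\,Fm'(z)|\le C\big(y^{-1}\mathbb E\,\Omega+y^{-2}+(Ny)^{-1/2}\big)+C_\delta/N. \tag{8}$$

*The constant $C$ depends on $F$ but not on $\delta$.*

*Proof.* On the support of $F$ we have

$$\sum_k|r_k|^l\le Cy^{1-l}\quad(l\ge2),\qquad |\partial_kF|\le C|r_k|^2 .$$

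Particles beyond $\delta N$ contribute $O_\delta(y/N)$ to $v$, so also $c\le M_0\le C$. Hence $M_2\le C(M_1^2+\Omega)$.

For (7), apply (4) with $g=p$ and test function $|F|^2M_1$. Without its cutoff, $p$ is $-\mathrm{Im}\,(z-x)^{-1}$, and $\sum_{j\ne k}r_jr_k=m^2+m'$. The inner bracket of (4) is therefore

$$2M_1+O(1/y)+O_\delta(y/N).$$

We have $|D_pm|\le Cy^{-2}$, $|p'|\le Cy^{-2}$ and $\sum p_k^2\le C/y$. Consequently

$$|D_pM_1|\le Cy^{-2}(1+M_2^{1/2})+Cy^{-1}\Big(\sum_{|x_k|\le2\delta N}|\nabla b_k|^2\Big)^{1/2}.$$

Substitution in (4) gives

$$\mathbb E|F|^2M_1^2\le(C/y+C_\delta y/N)\,\mathbb E|F|M_2^{1/2}+C/y ,$$

and (7) follows by Young's inequality.

For (8) we use two identities. The first is (4) with $g=(z-x)^{-2}$:

$$\mathbb E\,F\sum_kr_k^2(b_k+\lambda m)=O(y^{-2}). \tag{9}$$

For the second, take $\xi_k=Fg(x_k)$ in (5), with $g(x)=\chi_{\delta N}(x)/(z-x)$. Insert

$$g[x_k,x_j]=g'(x_k)-x_{kj}\,g[x_k,x_k,x_j],\qquad \lambda\sum_{j\ne k}\frac1{x_{kj}}=a_k-b_k,$$

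and remove $a_k$ by (3). The terms containing $F\partial_kb_k$ cancel, leaving the balance of pressure

$$2\,\mathbb E\,F\Big[\sum_kg'(x_k)b_k^2+\lambda\sum_{j\ne k}b_k\,g[x_k,x_k,x_j]\Big]$$
$$=\mathbb E\sum_k\Big[g(x_k)\nabla F\cdot\nabla b_k-b_k\,\partial_k\big(Fg'(x_k)\big)+Fg(x_k)U'(x_k)\Big]. \tag{10}$$

The $l$th derivative of $g-(z-x)^{-1}$ is $O_\delta(N^{-1-l})$. So the left side equals

$$2\,\mathbb E\,F\sum_kr_k^2b_k(b_k+\lambda m-\lambda r_k)+O_\delta(1/N).$$

On the right, the first term is $O(y^{-2})$ and the third is $O((Ny)^{-1/2})$, by the Cauchy-Schwarz inequality. The second term, and the term $\lambda r_k$ on the left, are bounded on the support of $F$ by

$$Cy^{-1}\sum_k|r_k|^2|b_k|\le C\sum_k|r_k|^2w_k^2+Cy^{-2}.$$

Now add twice (9), with $F$ replaced by $\lambda\bar mF$, to (10). We have

$$(b_k+\lambda m)(b_k+\lambda\bar m)=w_k^2+\lambda^2v^2,\qquad\sum_kr_k^2=-m' .$$

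No term linear in $w_k$ remains, and we obtain

$$|\mathbb E\,Fv^2m'|\le C\,\mathbb E\Big[1_{\mathrm{supp}F}\sum_k|r_k|^2w_k^2\Big]+Cy^{-2}+C(Ny)^{-1/2}+C_\delta/N .$$

The first expectation on the right is at most $y^{-1}\mathbb E[1_{\mathrm{supp}F}M_2]+C_\delta/N$. Apply (7) with a function equal to $1$ on the support of $F$, and finally replace $F$ by $F/v^2$. ∎

Set $s(z)=m(z)-\mathrm{Re}\,m_0$ and $e_k=b_k-\bar b$.

**Lemma 4.** *In probability, $s(iy)\to-i\pi\rho_0$ as $N\to\infty$ and then $y\to\infty$. For every compact subset $\mathcal K$ of the open lower half-plane,*

$$\mathbb E\Big[1_{s(i)\in\mathcal K}\sum_k\frac{|e_k|}{1+x_k^2}\Big]\to0. \tag{11}$$

*Proof.* We integrate (8) along a curve that approaches the origin tangentially. Put $T=\varepsilon N$ and

$$z(t)=t+iy(t),\qquad y(t)=(y_0^{4/3}+t)^{3/4}+t^{3/2}T^{-1/2},\qquad 0\le t\le T,$$

with $y_0\ge1$. Then $|z'|\le C$. The reason for this choice is the bound

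$$\sup_x\int_0^T\frac{y(t)\,dt}{|z(t)-x|^2}\le C. \tag{12}$$

To check it, split the range of integration. For $t\le y_0$ the integrand is at most $1/y_0$. For $t>y_0$ and $|t-x|\ge t/2$ it is at most $4y(t)/t^2$, which has a bounded integral. In the remaining range $y(t)$ is comparable to $y(x)$, and we are integrating a Poisson kernel.

Let $\Theta$ be smooth with compact support in the lower half-plane. Apply (8) to the derivative of $\mathbb E\,\Theta(m(z(t)))$. By (6) and (12),

$$\big|\mathbb E\,\Theta(m(iy_0))-\mathbb E\,\Theta(m(z(T)))\big|\le C(\mathcal E_\delta+y_0^{-2/3}+\varepsilon^{1/2})+C_\delta\varepsilon .$$

By Lemma 1, $m(z(T))\to m_\rho(\varepsilon+i\varepsilon)$ in probability. Let $N\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. We find

$$\limsup_N|\mathbb E\,\Theta(m(iy_0))-\Theta(m_0)|\le Cy_0^{-2/3}.$$

This proves the first assertion. By the Schwarz-Pick lemma, each $s(z)$ is then tight in the open lower half-plane.

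In (11), particles beyond $\delta N$ contribute $O_\delta(1/N)$. The remaining sum is bounded in $L^2$ on the event $s(i)\in\mathcal K$, by (7) at $z=i$. It therefore suffices to prove convergence in probability.

Take $z=iy$ and let $\bar e=\sum p_ke_k/M_0$. Since $w_k=e_k+\lambda\,\mathrm{Re}\,s(iy)$,

$$|\bar e|\le(M_2/M_0)^{1/2}+\lambda|\mathrm{Re}\,s(iy)|,\qquad
\sum_k\frac{\chi_{\delta N}(x_k)|e_k|}{1+x_k^2}\le|\bar e|\,|s(i)|+y\,\Omega^{1/2}.$$

By (7), Lemma 2 and the first assertion, both right sides tend to zero in probability when $N\to\infty$, $\delta\to0$ and $y\to\infty$, in this order. ∎

### D. Fluctuations

Following [16], let $\mathcal S$ be the space of holomorphic maps from the upper to the lower half-plane of the form

$$s(z)=\alpha-\gamma z+\sum_k\Big(\frac1{z-x_k}+\frac{x_k}{1+x_k^2}\Big),\qquad\alpha\in\mathbb R,\quad\gamma\ge0,$$

with the topology of locally uniform convergence. The configuration $\sum\delta_{x_k}$ depends continuously on $s$ in the vague topology. The sets $\{s(i)\in\mathcal K\}$ are compact.

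For the ring we extend the configuration periodically, and put

$$s(z)=\frac\pi L\sum_k\cot\frac{\pi(z-x_k)}L,\qquad e_k=0 .$$

In both geometries $a_k-e_k$ is $\lambda$ times the regular part of $s$ at $x_k$, and

$$|s'(z)|,\ |\nabla s(z)|\le\sum_k|\partial_ks(z)|\le|\mathrm{Im}\,s(z)|/y. \tag{13}$$

From now on we merge the traps and the rings into one sequence of systems with $N\to\infty$. Convergence along this sequence proves both the existence and the equality of the limits.

**Lemma 5.** *The laws of $s$ are tight in $\mathcal S$. Under every limit law, $\|s(z)+i\pi\rho_0\|_{L^4}\le C/y$ for $y\ge1$. The same bound holds for the ring when $1\le y\le L$.*

*Proof.* We use the loop equation as in [19,16]. Put $Q(z)=s(z)^2+\pi^2\rho_0^2$ and $P=\lambda Q+(\lambda-1)s'$. On the ring, integration by parts along $g(x)=(\pi/L)\cot(\pi(z-x)/L)$ gives exactly $\mathbb E[D_gF+FP(z)]=0$. For compactly supported $F=F(s(z))$, it follows from (13) that

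$$|\mathbb E\,FQ|\le C\,\mathbb E\big[(y^{-1}|F|+y^{-2}|dF|)\,|\mathrm{Im}\,s|\big]. \tag{14}$$

For the trap, use (4) with $g=(z-x)^{-1}-(iy'-x)^{-1}$ and test function $F\,\Theta(s(iy'))$, where $\Theta$ is a cutoff equal to $1$ near $-i\pi\rho_0$. The inner bracket is

$$P(z)-P(iy')+2\sum_kg(x_k)e_k .$$

The last sum disappears as $N\to\infty$, by (11). When $y'\to\infty$ afterwards, Lemma 4 gives $\Theta\to1$ and $\Theta P(iy')\to0$, and derivatives of $\Theta$ contribute $O(1/y')$. So every limit law satisfies (14).

By dominated convergence, (14) extends to $F=\bar Q|Q|^2e^{-\varepsilon|Q|}$. The factor $|\mathrm{Im}\,s|$ compensates the gradient of a cutoff near the real axis. Use $|s|^2\le C(1+|Q|)$ and Young's inequality, and let $\varepsilon\to0$. This gives $\mathbb E|Q|^4\le Cy^{-4}$. Finally, $|Q|\ge\pi\rho_0|s+i\pi\rho_0|$. ∎

Under a limit law we thus have $\gamma=0$, and

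$$\|N_J-\rho_0|J|\,\|_{L^2}\le C\log(2+|J|). \tag{15}$$

To see this, integrate $s+i\pi\rho_0$ over $J+i$, and move the contour up to height $1+|J|$. Lemma 5 bounds the result by $C\log(2+|J|)$ in $L^2$. This proves (15) with $1_J$ replaced by its Poisson smoothing at height one. The suprema of the difference of these two functions over unit intervals sum to $O(\log(2+|J|))$, and the number of points in a unit interval is bounded in $L^2$. So (15) follows.

Let $s^R(z)=\sum_k\chi_R(x_k)/(z-x_k)$. By (15) and summation by parts, $s^R$ converges as $R\to\infty$, and so does the sum with a sharp symmetric cutoff. The common limit differs from $s$ by a constant, which is seen to be zero by letting $z\to i\infty$. The same summation gives

$$\Big\|\sup_{|z|\le\ell}|s(z)-s^R(z)|\Big\|_{L^2}\le C\,\frac{\ell+\log R}R,\qquad R\ge4\ell\ge4. \tag{16}$$

### E. The local state

Fix $J$ and condition on the particles outside $J$. Let $n=N_J$, and let $s_{\rm out}$ be $s$ with the terms of the particles in $J$ removed. Define the positive unit vector

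$$\Phi(x_1,\dots,x_n)\propto|\Delta(x_1,\dots,x_n)|^\lambda\exp\Big(\lambda\sum_k\int^{x_k}s_{\rm out}(x)\,dx\Big),\qquad x_k\in J .$$

It depends continuously on $s$ wherever no particle sits at an endpoint of $J$.

We use the following theorem of Chabredier and Leblé ([15], Corollary 1.4 and the identification following it), rescaled to intensity $\rho_0$. *A point process that satisfies (15) and the canonical Dobrushin-Lanford-Ruelle equations of the log-gas at $\beta=2\lambda$ is $\mathrm{Sine}_{2\lambda}$.* Stationarity is not assumed. The equations say that, given $N_J$ and the exterior, the points in $J$ have density $\Phi^2$, where $s_{\rm out}$ is the principal-value sum over the exterior.

**Lemma 6.** *The law of $s$ converges to the law $\mathbf P$ of the principal-value Stieltjes transform of $\mathrm{Sine}_{2\lambda}$. If $\Psi_{\rm out}^2$ denotes the marginal density of the exterior, then $\|\Psi-\Psi_{\rm out}\Phi\|\to0$. Consequently, for every neutral local operator on $J$,*

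$$\langle\Psi,A\Psi\rangle\to\mathbf E\langle\Phi,A\Phi\rangle. \tag{17}$$

*Proof.* For the trap, the conditional density has the form $G\Phi^2$ with $\partial_k\log G=2e_k$. The weight $\Phi^2$ is log-concave on the ordered simplex, because $s_{\rm out}$ decreases on $J$. The simplex has diameter at most $|J|\sqrt n$.

A log-concave probability measure on a convex set of diameter $D$ satisfies the $L^1$ Poincaré inequality with constant $CD$ [20]. Hence

$$\int|G-1|\,\Phi^2\le C|J|\sqrt n\ \mathbb E\Big[\sum_{x_k\in J}|e_k|\ \Big|\ \text{exterior}\Big].$$

On the exterior event $\{1\le n\le M,\ |s_{\rm out}(i)|\le M\}$, the value $s(i)$ stays in a compact set. By (11) and tightness, the left side tends to zero in mean. For the ring, $G\to1$ uniformly on this event, by the explicit form of $\Psi$.

Since $(\sqrt G-1)^2\le|G-1|$, we get $\|\Psi-\Psi_{\rm out}\Phi\|\to0$. By continuity of $\Phi$, every limit law has conditional density $\Phi^2$. This holds first for intervals whose endpoints almost surely carry no particle, and then for all intervals by consistency. By (15), (16) and the quoted theorem, the limit law is $\mathbf P$. Eq. (17) follows. ∎

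## VI. Dynamics at Fixed Particle Number

### A. Quasi-local vectors

For a sequence $\xi=(\xi_N)$ of vectors, put $\|\xi\|_*=\limsup\|\xi_N\|$. Let $\mathcal V_k$ be the closure, in this seminorm, of the sequences $A\Psi$ with $A$ local of charge $k$.

By (17), $\langle\Psi,\xi\rangle$ converges for every $\xi\in\mathcal V_0$. Local operators map these spaces into one another. Our task is thus to show that the propagators preserve each $\mathcal V_k$.

**Lemma 7.**

*(a) Multiplication by a bounded continuous function $F(s)$ preserves $\mathcal V_k$.*

*(b) The sequences $F(s)\Psi$ are dense in $\mathcal V_0$. Here $F$ may be taken to be a smooth compactly supported function of finitely many values of $s$.*

*(c) If neutral local operators $A_j$ on a fixed interval tend strongly to zero, then $\|A_j\xi\|_*\to0$ for $\xi\in\mathcal V_k$.*

*Proof.* (a) If $A$ acts on $J$, the exterior marginal of $|A\Psi|^2$ is at most $\|A\|^2\Psi_{\rm out}^2$. So $s$ is tight under $|A\Psi|^2$. By (16), $F(s)-F(s^R)\to0$ in this measure as $N\to\infty$ and then $R\to\infty$. The function $F(s^R)$, set to zero when $s^R=0$, is a local operator.

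(b) By Lemma 6, $A\Psi=\Psi_{\rm out}A\Phi+o(1)$. Therefore

$$\|A\Psi-F(s)\Psi\|_*=\|A\Phi/\Phi-F\|_{L^2(\mathbf P)},$$

and the functions in question are dense in $L^2(\mathbf P)$.

(c) For $\xi=A\Psi$, apply (17) to $A^*A_j^*A_jA$ and use dominated convergence. The general case follows by density. ∎

We shall also use the estimate of Davies [21]. Let $K\ge0$ be any of our Hamiltonians, shifted by a constant and possibly modified by a bounded potential or by Dirichlet conditions. If $g$ is real with $|\nabla g|\le1$, then

$$\|e^{ag}e^{-tK}e^{-ag}\|\le e^{|a|^2t},\qquad a\in\mathbb C. \tag{18}$$

### B. Coupling with the ring

**Lemma 8.** *For $t\ge0$, the operator $e^{-t(H-E_N)}$ preserves $\mathcal V_0$. For $\xi\in\mathcal V_0$, $\|(e^{-t(H-E_N)}-1)\xi\|_*\to0$ as $t\to0$.*

*Proof.* For $F$ as in Lemma 7(b), the vector $F\Psi$ has excitation energy $\mathbb E|\nabla F|^2\le C$, by (13). This gives the second assertion.

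By Appendix A, $P_t=\Psi^{-1}e^{-t(H-E_N)}\Psi$ is the semigroup of a stationary ordered diffusion

$$dX_k=\sqrt2\,dB_k+2a_k\,dt .$$

Let $X$ be this diffusion for any system of our sequence, and let $Y$ be that of a ring, with both sizes tending to infinity. Suppose their initial values are coupled so that $s^X_0$ and $s^Y_0$ have the same almost sure limit. We claim that

$$P^X_tF(X(0))-P^Y_tF(Y(0))\to0\quad\text{in }L^2. \tag{19}$$

*The coupling.* Label both systems so that particle $0$ is initially the last one to the left of the origin. Drive the particles with $|k|\le n$ by the same Brownian motions, where $n\to\infty$ slowly. This is possible because the equation for the ring has strong solutions [22]. Let $\nu^X_t(a)$ be the label of the last particle to the left of $a$, and define $\nu^Y_t$ likewise.

By (13), the hyperbolic distance from $s(z)$ to any fixed point has gradient at most $1/y$. By (18), such functions have sub-Gaussian increments along the diffusion. So $(s^X,s^Y)$ is tight in $C([0,T],\mathcal S^2)$, and we pass to a convergent subsequence.

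The functions $\nu$ then converge too, locally in $L^1$ and uniformly in time. Indeed, $[0,T]$ is covered by finitely many time intervals during each of which some fixed spatial interval stays empty, and labels can be counted from there. In particular, with probability tending to one, every particle that visits a given bounded set has $|k|<n$. We stop the processes when this first fails for the set $[-2R,2R]$ used below.

*A differential inequality.* Fix $l$ and $R\ge2^{l+2}$, and put

$$\eta=\sum_{j=0}^l4^{-j}\chi_{2^j},\qquad D_t=\int\eta\,|\nu^X_t-\nu^Y_t|=\sum_k\int_{X_k^-}^{X_k^+}\eta .$$

Here $X_k^+=\max(X_k,Y_k)$ and $X_k^-=\min(X_k,Y_k)$. Note that $\eta(a)\ge c/(1+a^2)$ for $|a|\le2^l$.

The difference $X_k-Y_k$ is absolutely continuous. So $X_k^\pm$ have martingale part $\sqrt2B_k$, and at almost every time each has the drift of the particle with which it coincides. On the support of $\eta$, the drift of $X_k$ is

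$$2\lambda\sum_{j\ne k}\frac{\chi_R(X_j)}{X_k-X_j}+2\lambda(s-s^R)(X_k)+2e_k .$$

For $|x|\le R$, the function $x'\mapsto\chi_R(x')/(x-x')$ is nondecreasing on each side of $x$. Hence the sum can only increase when it is evaluated in $X^+$, and only decrease when it is evaluated in $X^-$. Itô's formula gives

$$dD\le\big(\mathcal G(X^+)-\mathcal G(X^-)+\mathcal R_1\big)dt+d\mathcal M .$$

In this inequality $\mathcal M$ is a local martingale, and

$$\mathcal G(x)=(1-\lambda)\sum_k\eta'(x_k)+\lambda\sum_{j,k}\kappa(x_j,x_k),\qquad\kappa(a,x)=\chi_R(a)\chi_R(x)\,\eta[a,x].$$

The error $\mathcal R_1$ is the sum, over both systems, of $2\sum_k\eta(x_k)\big(\lambda|(s-s^R)(x_k)|+|e_k|\big)$.

Since $X^+\cup X^-=X\cup Y$, the difference of the quadratic terms factorizes:

$$\mathcal G(X^+)-\mathcal G(X^-)=\int|\nu^X-\nu^Y|\,\Lambda,\qquad
\Lambda(a)=(1-\lambda)\eta''(a)+\lambda\sum_{x\in X\cup Y}\partial_a\kappa(a,x).$$

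If $\eta$ is a single function $\chi_\ell$ with $4\ell\le R$, then Taylor's formula and scaling give

$$\Big|\partial_a\kappa(a,x)+\chi_\ell'(a)\frac{x\,\chi_R(x)}{\ell^2+x^2}\Big|\le\frac{C\ell^2\chi_R(x)}{(\ell^2+a^2)(\ell^2+x^2)} .$$

The sum of $\partial_a\kappa$ over one configuration is then at most $C|s^R(i\ell)|\,\ell/(\ell^2+a^2)$ in modulus. Adding the scales, we get

$$|\Lambda(a)|\le\frac{\Gamma\,1_{|a|\le2R}}{1+a^2},\qquad
\Gamma=C\sum_{j\le l}2^{-j}\big(1+|s^{X,R}(i2^j)|+|s^{Y,R}(i2^j)|\big).$$

It follows that

$$dD\le(C\Gamma D+\mathcal R_1+\mathcal R_2)\,dt+d\mathcal M,\qquad
\mathcal R_2=\Gamma\int_{2^l<|a|<2R}\frac{|\nu^X-\nu^Y|}{1+a^2}\,da. \tag{20}$$

*Removal of the errors.* Let the sizes tend to infinity, then $R\to\infty$, then $l\to\infty$. We have $D_0\to0$. After the first limit, $\Gamma_t$ is bounded in $L^2$ uniformly in $t$, $l$ and $R$, by Lemma 5 and (16).

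The paths stay in compact subsets of $\mathcal S$ with high probability. Hence $\int_0^T\mathcal R_1\,dt\to0$ in probability, by (11) and (16). Next, $|\nu^X_t(a)-\nu^Y_t(a)|$ is at most its value at $a=0$, which is bounded in $t$, plus two discrepancies controlled by (15). So $\int_0^T\mathcal R_2\,dt\to0$ in probability as well.

By (20), the nonnegative process $D_t\exp(-C\int_0^t\Gamma)$ is at most $D_0+\int_0^t(\mathcal R_1+\mathcal R_2)$ plus a local martingale. Stop when the first of these two terms reaches a small constant, and apply the maximal inequality for nonnegative supermartingales. This shows that $\sup_{t\le T}D_t\to0$ in probability.

The two limiting configurations therefore coincide at all times. By (16), $s^X_t=s^Y_t$ almost surely in the limit, and (19) follows.

*Conclusion.* By Skorokhod's theorem, realize the initial values of the two sequences so that both converge almost surely to one $s$ of law $\mathbf P$, and are conditionally independent given $s$. The two sizes in (19) are arbitrary, so both terms converge in $L^2$ to the same random variable. This variable is conditionally independent of itself, and hence equals $G(s)$ for some $G\in L^2(\mathbf P)$.

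For bounded continuous $G'$ we then have

$$\|e^{-t(H-E_N)}F\Psi-G'\Psi\|_*=\|G-G'\|_{L^2(\mathbf P)}.$$

Lemma 7 completes the proof. ∎

## VII. Adding and Removing Particles

Lemma 8 cannot simply be repeated with $N\pm1$ particles, because $\psi^\dagger\Psi$ need not be a quasi-local excitation of the $(N+1)$-particle ground state. Instead we express short-time evolution in every sector through the evolution in the neutral sector.

### A. Two short-time estimates

Let $K_1,K_2\ge0$ be operators as in (18), whose forms agree on functions supported in the $r$-neighborhood of a set $B$. Estimate (18) implies that the wave operators $\cos(u\sqrt{K_j})$ propagate at speed at most one [21]. They therefore agree on data supported in $B$ for $|u|<r$. From

$$e^{-\tau K}=(4\pi\tau)^{-1/2}\int e^{-u^2/4\tau}\cos(u\sqrt K)\,du$$

we obtain, as in the method of Cheeger, Gromov and Taylor [21],

$$\|(e^{-\tau K_1}-e^{-\tau K_2})1_B\|\le2e^{-r^2/4\tau}. \tag{21}$$

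Next, let $W$ be bounded and Lipschitz. Cauchy's estimate at $a=0$ in (18) gives $\|[W,e^{-\tau K}]\|\le C\tau^{1/2}$. Duhamel's formula then yields, for $\tau\le1$,

$$\|e^{-\tau(K+W)}-e^{-\tau K}e^{-\tau W}\|\le C\tau^{3/2}. \tag{22}$$

Neither estimate depends on the number of particles.

### B. Cutting out an interval

A *cut set* $B$ is specified by an interval $J$ with the origin in its interior, an integer $n$, and numbers $M$ and $0<r<|J|/4$. It consists of the configurations with $N_J=n$, with $|s(i)|\le M$, and with no particle within $2r$ of an endpoint of $J$. In every sector $s$ is defined by the formulas of Sect. V.

On the $r$-neighborhood of $B$ we have, as forms,

$$H^\theta=H^\theta_{\rm in}+H_{\rm out}+W+o(1). \tag{23}$$

Here $H_{\rm in}^\theta$ describes $n$ particles in $J$, with Dirichlet walls and no potential. It does not depend on $N$. The operator $H_{\rm out}$ describes the other particles, again with Dirichlet walls. The term $o(1)$ is a uniformly small potential, coming from $U$ on $J$ or from the chord distance. Finally,

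$$W=-2\lambda(\lambda-1)\sum_{x_k\in J}s_{\rm out}'(x_k)$$

is the interaction across the cuts. We multiply $W$ by cutoffs in $|s(i)|$ and in the distance of the particles from the endpoints. This makes it a bounded continuous function of $s$, Lipschitz in the coordinates uniformly in $N$, without affecting (23).

As a first application, for every fixed $k$,

$$|E_{N+k}-E_N|\le C_k. \tag{24}$$

Indeed, consider the ground state of $N+j$ particles. By Lemma 6 there is a Lipschitz function $g$, supported in a cut set with $n\ge1$, such that $\mathbb E g^2\ge c$. Multiplying the ground state by $g$ raises the energy by $\mathbb E|\nabla g|^2/\mathbb Eg^2\le C$.

By (23), the exterior reduced state of this vector has $H_{\rm out}$-energy at most $E_{N+j}+C$. Combine it with a fixed finite-energy state of $n\pm1$ particles in the middle of $J$. The result is supported in another cut set, so (23) gives $E_{N+j\pm1}\le E_{N+j}+C$. This proves (24).

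Thus $H^\theta-E_N$ and $H_{\rm out}-E_N$ are bounded below, uniformly in $N$, in every sector that we meet. Put $Q_\tau=e^{-\tau(H_{\rm out}-E_N)}$. By (21)–(23),

$$e^{-\tau(H^\theta-E_N)}1_B=\big(e^{-\tau H^\theta_{\rm in}}\otimes Q_\tau\big)e^{-\tau W}1_B+O(\tau^{3/2})+o(1) \tag{25}$$

in operator norm. The operator $Q_\tau$ is unchanged if we alter $\theta$ or the number of particles inside $J$.

**Lemma 9.** *Let $B$ be a cut set with $n\ge k$, and let $\xi\in\mathcal V_k$ be supported in $B$. For small $\tau$, the distance from $e^{-\tau(H^\theta-E_N)}\xi$ to $\mathcal V_k$ is at most $C_B\tau^{3/2}\|\xi\|_*$. Moreover, $\|(e^{-\tau(H^\theta-E_N)}-1)\xi\|_*\to0$ as $\tau\to0$.*

*Proof.* Expand $\xi=\sum_j\varphi_j\otimes\zeta_j$ in an orthonormal basis $(\varphi_j)$ of the $n$-particle space over $J$. By Lemma 7(c), the finite partial sums converge in $\|\cdot\|_*$.

Fix a unit vector $\varphi$ of $n-k$ particles supported in the middle of $J$. Then

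$$\varphi\otimes\zeta_j=|\varphi\rangle\langle\varphi_j|\,\xi$$

belongs to $\mathcal V_0$. It is supported in a cut set that depends only on $B$ and $k$. Apply (25) with $\theta=0$ to $e^{\tau W}(\varphi\otimes\zeta_j)$:

$$e^{-\tau H_{\rm in}}\varphi\otimes Q_\tau\zeta_j=e^{-\tau(H-E_N)}e^{\tau W}(\varphi\otimes\zeta_j)+\big(O(\tau^{3/2})+o(1)\big)\|\zeta_j\|. \tag{26}$$

By Lemmas 7 and 8, the first term on the right lies in $\mathcal V_0$.

Apply to (26) the local operator $|\varphi_j\rangle\langle\varphi|/\langle\varphi,e^{-\tau H_{\rm in}}\varphi\rangle$, whose denominator tends to $1$, and sum over $j$. The errors are orthogonal for different $j$. Hence $(1\otimes Q_\tau)\xi$ is within $C\tau^{3/2}\|\xi\|_*$ of $\mathcal V_k$. The first assertion follows from (25), since $e^{-\tau W}$ and the local operator $e^{-\tau H_{\rm in}^\theta}$ preserve $\mathcal V_k$.

By (26) and the second part of Lemma 8, $\|Q_\tau\zeta_j-\zeta_j\|_*\to0$. Also $e^{-\tau H_{\rm in}^\theta}\varphi_j\to\varphi_j$. The second assertion now follows from (25). ∎

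### C. Proof of the theorem

Fix $k$ and $\theta$. By (24), choose $c$ so that $K=H^\theta-E_N+c\ge0$ on the $(N+k)$-particle space, and likewise for $\theta=0$.

Let $d(s)$ be the larger of $\log(1+|s(i)|)$ and the distance from the origin to the $(|k|+1)$st nearest particle. This function is continuous from $\mathcal S$ to $[0,\infty]$. It is $1$-Lipschitz in the coordinates, and its sublevel sets are compact. It is tight under $|\xi|^2$ for $\xi\in\mathcal V_k$. By Lemma 7(a), it therefore suffices to consider $\xi$ supported in some set $\{d\le M_0\}$.

Let $M>M_0$. Each point of the compact set $\{d\le M\}$ is interior to a cut set with $n\ge k$. So there are finitely many continuous functions $\Theta_\alpha(s)\ge0$, each supported in such a cut set, whose sum $\Theta$ is at most $1$ and equals $1$ on $\{d\le M\}$.

By Lemma 9, $e^{-\tau K}\Theta$ maps any $\xi'\in\mathcal V_k$ to within $C_M\tau^{3/2}\|\xi'\|_*$ of $\mathcal V_k$. Take $\tau=t/q$ and iterate $q$ times. Then $(e^{-\tau K}\Theta)^q\xi$ is within $O(q^{-1/2})$ of $\mathcal V_k$.

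We now remove the factors $\Theta$. Let $K_0$ be $K$ with $\theta=0$, and let $K_D$ be its Dirichlet restriction to $\{d<M\}$. Expand the difference below as a telescoping sum, and use $|e^{-\tau K}\xi|\le e^{-\tau K_0}|\xi|$ in each term. This gives, pointwise,

$$\big|e^{-tK}\xi-(e^{-\tau K}\Theta)^q\xi\big|\le\big(e^{-tK_0}-(e^{-\tau K_0}\Theta)^q\big)|\xi|\le\big(e^{-tK_0}-e^{-tK_D}\big)|\xi| .$$

By (21), the last vector has norm at most $2e^{-(M-M_0)^2/4t}\|\xi\|$, for all $q$ and $N$. Letting $q\to\infty$ and then $M\to\infty$, we conclude that $e^{-tK}$ preserves $\mathcal V_k$.

By the Stone-Weierstrass theorem, so does $g(K)$ for every continuous $g$ on $[0,\infty)$ that vanishes at infinity. In particular, $e^{-itK}e^{-\tau K}$ preserves $\mathcal V_k$. The second part of Lemma 9, applied to each $\Theta_\alpha\xi$, lets us send $\tau\to0$. Hence $e^{-itK}$ preserves $\mathcal V_k$.

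The quantity (2) is thus of the form $\langle\Psi,\xi\rangle$ with $\xi\in\mathcal V_0$, and it converges along the merged sequence of traps and rings.

Finally, $\mathbb E N_J^3\le C$, by Appendix C for the trap and by Lemma 5 for the ring. Replacing $(N_J+1)\Psi$ by $(N_J+1)1_{N_J\le n}\Psi$ therefore costs $O(n^{-1/2})$ in norm, uniformly in $N$. This proves the second assertion of the theorem. The third is contained in Lemma 6. ∎

## VIII. Conclusion

At a point satisfying (A), the local quantum dynamics in the ground state of the trapped gas depends, in the limit, only on the coupling and the local density. This includes the sectors reached by adding or removing anyons. Any evaluation of the thermodynamic limit of these correlation functions on the ring, or in the harmonic well, therefore applies at all such points of all traps.

The shape of the trap away from the point of observation enters only through Lemma 1. This is why several wells, hard walls and rough parts of the potential need no separate treatment.

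We have not evaluated the limits anew, and the proof gives no rate of convergence. It does not cover the edges of the gas, positive temperature, or times that grow with $N$.

## Appendix A: Smoothing and Regularity

*Smoothing.* There are smooth finite functions $V_j$ that increase pointwise to $V$, tend to infinity at infinity, and are uniformly Lipschitz near the origin. One obtains them by mollifying

$$\inf_{u'}\big(V(u')+j|u-u'|\big)-2^{-j}$$

finely enough.

At fixed $N$, monotone convergence of forms [23] gives strong convergence of the unitary groups on the Hilbert space of the limit. The resolvents are compact and the ground states are simple, so the ground states and their energies converge too. Given the quantities to be studied, we take $V^{(N)}=V_{j(N)}$ with $j(N)\to\infty$ so fast that these quantities change by $o(1)$.

*Smoothness of $f$.* Let

$$T_k=\partial_k+\lambda\sum_{j\ne k}\frac{1-\sigma_{jk}}{x_{kj}}$$

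be the Dunkl operators, where $\sigma_{jk}$ is a transposition. On symmetric functions, $\sum T_k^2$ equals $\mathcal L=\sum\partial_k^2+2\lambda\sum_{j\ne k}x_{kj}^{-1}\partial_k$. The Dunkl transform is unitary on $L^2(|\Delta|^{2\lambda}dx)$ and turns $T_k$ into multiplication by $i\xi_k$. The $x$-derivatives of its kernel are bounded by powers of $|\xi|$ [24].

A function lying in all the associated Sobolev spaces $\mathsf H^l$ is therefore smooth. By the product rule for $T_k$, multiplication by a function in $C_c^\infty$ preserves $\mathsf H^l$. For a radial cutoff $\zeta$,

$$\mathcal L(\zeta f)=\zeta\Big(\sum_kU(x_k)-E_N\Big)f+2\sum_k(\partial_k\zeta)T_kf+(\mathcal L\zeta)f .$$

If $f$ is locally in $\mathsf H^l$, the right side is in $\mathsf H^{l-1}$, so $f$ is locally in $\mathsf H^{l+1}$. Starting from $l=1$, we find that $f$ is smooth.

*Positivity and the diffusion.* For every $\lambda>0$, the equation

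$$dX_k=\sqrt2\,dB_k+2\lambda\sum_{j\ne k}\frac{dt}{X_k-X_j}$$

has a unique ordered strong solution from every ordered initial point. Its drift is integrable in time, and collisions occupy a null set of times. The same holds on the ring [22]. By Itô's formula, the semigroup on the line is $e^{t\mathcal L}$.

The process

$$f(X(t))\exp\Big(-\int_0^t\Big(\sum_kU(X_k)-E_N\Big)\Big)$$

is a nonnegative local martingale. Since $f>0$ away from collisions, by Harnack's inequality, this process cannot start from zero. Thus $f>0$ everywhere.

By the Feynman-Kac formula, the process is a true martingale for almost every starting point. Used as a change of measure, it adds the drift $2b_k$ and produces the stationary diffusion of Sect. VI.

## Appendix B: The Thomas-Fermi Limit

We prove Lemma 1. The density $\rho$ is the unique minimizer, among probability densities, of

$$\mathcal F(\sigma)=\tfrac13\pi^2\lambda^2\int\sigma^3+\int V\sigma .$$

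*The kinetic term.* We need a known property of the free Fisher information [25], whose proof is short. Suppose that $\sigma$ is a probability measure, that $\beta\in L^2(\sigma)$, and that

$$2\int g\beta\,d\sigma+\lambda\iint g[u,u']\,d\sigma\,d\sigma=0\qquad(g\in C_c^\infty). \tag{27}$$

By approximation we may take $g=(z-u)^{-1}$. Write $m_\sigma=h-iv$. The imaginary part of (27) says that $-\lambda h$ is the average of $\beta$ with weight $y|z-u|^{-2}d\sigma$. On each horizontal line we therefore have

$$\lambda^2\int h^2v\le\pi\int\beta^2d\sigma .$$

Also $\int m_\sigma^3=0$ on such a line, so $\int v^3=3\int h^2v$.

Letting $y\to0$, we see that $\sigma$ has an $L^3$ density, that $\beta=-\lambda\,\mathrm{Re}\,m_\sigma(\cdot+i0)$, and that

$$\int\beta^2\sigma=\tfrac13\pi^2\lambda^2\int\sigma^3 .$$

With this formula for $\beta$, the last identity holds for every density in $L^3$.

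*Upper bound.* Start from $f=\exp(-\lambda\sum x_k^2/N)$. The variables $u_k=x_k/N$ then form a Gaussian $\beta$-ensemble. Their empirical measure tends to the semicircle law on $[-1,1]$, and $\max|u_k|\to1$ in probability [26].

Let $\phi$ be a smooth increasing diffeomorphism, affine near infinity, with $\phi([-2,2])\subset I$. Transport the wavefunction unitarily by $u_k\mapsto\phi(u_k)$. The new drift satisfies

$$\phi'(u_k)\,b_k=-2\lambda u_k-\frac\lambda N\sum_{j\ne k}\partial_{u_k}\log\phi[u_k,u_j]+O(1/N).$$

In the mean square over particles, $b_k$ is therefore asymptotic to $-\lambda\,\mathrm{Re}\,m_\sigma(\phi(u_k)+i0)$, where $\sigma$ is the image of the semicircle law.

Multiply also by a one-body cutoff in $u_k$, equal to $1$ on $[-3/2,3/2]$ and supported in $[-2,2]$. This changes the norm by $o(1)$ and raises the kinetic energy by at most $o(N)$. Since $V^{(N)}\le V$, we get $\limsup E_N/N\le\mathcal F(\sigma)$. Such densities $\sigma$ approximate $\rho$ in $L^3$, with supports in a fixed compact part of $I$. Hence

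$$\limsup E_N/N\le\mathcal F(\rho).$$

*Lower bound.* By the upper bound, the random measures $N^{-1}\sum\delta_{u_k}$ and $N^{-1}\sum b_k\delta_{u_k}$ are jointly tight. A limit has the form $(\sigma,\beta\sigma)$, and by lower semicontinuity

$$\mathbb E\int\beta^2d\sigma\le\liminf N^{-1}\mathbb E\sum_kb_k^2 .$$

Apply (4) with $g(x/N)$ and with a smooth bounded function $F$ of finitely many empirical averages, and divide by $N$. The term $D_gF$ disappears. So the conditional mean of $\beta$ given $\sigma$ satisfies (27).

Jensen's inequality and $V_j\uparrow V$ now give $\liminf E_N/N\ge\mathbb E\,\mathcal F(\sigma)$. Therefore $\sigma=\rho$ almost surely, and both lower bounds, kinetic and potential, are attained:

$$N^{-1}\mathbb E\sum_kb_k^2\to\int b^2\rho .$$

The conditional mean of $\beta$ is $b$, so $N^{-1}\mathbb E\sum_kg(u_k)b_k\to\int gb\rho$. Expanding the square proves Lemma 1.

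## Appendix C: A Third Moment

We show that $\mathbb E\,v(i)^3\le C$ for the trap. This implies $\mathbb EN_J^3\le C$.

Put $B_1(z)=\sum b_kr_k$ and $B_2(z)=\sum b_k^2r_k$. Fix a small $\delta$, and let $z=iy$ with $1\le y\le Y=\delta N/4$. Eq. (10) with $F=1$ reads

$$\mathbb E\big[B_2'+\lambda mB_1'+\tfrac12(\lambda-1)B_1''\big]=O\Big(N^{-1}+(\mathbb Ev/Ny)^{1/2}\Big). \tag{28}$$

Eq. (4) with $g=(z-x)^{-1}$ reads

$$\mathbb E\big[D_gF+F\big(\lambda m^2+(\lambda-1)m'+2B_1\big)\big]=0. \tag{29}$$

Differentiating (29) in $z$, once with $F=m(z')$ and twice with $F=1$, and then setting $z'=z$, we get

$$2\,\mathbb E\,mB_1'=-\mathbb E\big[2\lambda m^2m'+(\lambda-1)mm''+\tfrac16m'''\big],\qquad
2\,\mathbb EB_1''=-\mathbb E\big[\lambda(m^2)''+(\lambda-1)m'''\big].$$

The left side of (28) is therefore $\mathbb E[\Pi'+\frac12\lambda(\lambda-1)m'^2]$, where

$$\Pi=B_2-\tfrac13\lambda^2m^3-\lambda(\lambda-1)mm'-c_\lambda m'',\qquad c_\lambda=\tfrac1{12}\lambda+\tfrac14(\lambda-1)^2 .$$

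Define $M_1$ and $M_2$ as in Sect. V C, but without the cutoff in the weights. Expanding, we find

$$-\mathrm{Im}\,\Pi=M_2+\tfrac13\lambda^2v^3-\lambda h\big(2M_1-(\lambda-1)\,\mathrm{Im}\,m'\big)-\lambda(\lambda-1)\,v\,\mathrm{Re}\,m'+c_\lambda\,\mathrm{Im}\,m'' .$$

The imaginary part of (29) with $F=h$ shows that the third term has expectation $O(\mathbb Ev/y^2)$. Moreover,

$$M_2\ge0,\qquad|m'|\le v/y,\qquad|m''|\le2v/y^2,$$

and $\mathbb E\,\Pi(iY)=O(1)$ by Lemma 1.

Let $Z=\max_{1\le y\le Y}\mathbb E\,v(iy)^3$, which is finite. Integrating (28) from $iy$ to $iY$ gives $Z\le C(1+Z^{2/3})$. Hence $Z\le C$.
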